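# A SHORT CONVERGENCE PROOF FOR REGULARIZED SYSTEMS OF INVERSE-STRONGLY MONOTONE EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen Thi Thu Thuy proved that a weighted Tikhonov regularization of a consistent finite system of inverse-strongly monotone equations converges strongly to the solution nearest to a given point, provided the data errors are $o(\alpha)$ as the regularization parameter $\alpha$ tends to zero. The setting is a reflexive E-S space which, like its dual, is strictly convex. We prove this theorem by evaluating one inequality at two points. The proof needs no induction on the equations, no Minty lemma, no ordering of the weights and no uniform monotonicity of the duality mapping. The same ingredients give a better rate under Thuy's additional assumptions and, in Hilbert spaces with exact data, convergence of her iterative method under fewer conditions on its parameters.

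*Mathematics Subject Classification:* 47J06, 47H05, 47A52.

*Keywords:* inverse-strongly monotone operator, system of operator equations, Tikhonov regularization, iterative regularization.

## 1. Introduction

Throughout, $X$ is a real reflexive Banach space, and both $X$ and $X^*$ are strictly convex. We also assume the E-S property: $v_n\rightharpoonup v$ and $\|v_n\|\to\|v\|$ together imply $v_n\to v$. These are the standing assumptions of [8].

Given inverse-strongly monotone operators $A_j:X\to X^*$ and elements $f_j\in X^*$, $j=1,\dots,N$, suppose that
$$S=\{x\in X:\ A_j(x)=f_j,\ j=1,\dots,N\}$$
is nonempty. For a fixed $x_*\in X$, the problem is to find the point
$$x^0\in S\quad\text{with}\quad \|x^0-x_*\|=d:=\min_{x\in S}\|x-x_*\|. \tag{1.1}$$
The available data are monotone hemicontinuous operators $A_j^h:X\to X^*$ and elements $f_j^\delta\in X^*$ such that
$$\|A_j^h(x)-A_j(x)\|\le h\,g(\|x\|),\qquad \|f_j^\delta-f_j\|\le\delta, \tag{1.2}$$
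where $g\ge0$ is bounded on bounded sets.

This problem is ill-posed in general. For one equation, the usual remedy is to add a small multiple of the duality mapping (see [1]). For systems, Buong [3] introduced a scheme that weights the equations by different powers of the regularization parameter. He treated convex minimization; see [4] for later work on potential operators. Thuy [8, Theorem 2.1] proved convergence of the scheme for inverse-strongly monotone operators. Her proof shows by Minty's lemma that a weak cluster point solves the first equation. It reaches the other equations by induction, deriving at each stage a variational inequality over the solutions of the preceding ones. One more variational inequality identifies the limit, and condition (1.4) below gives strong convergence.

In this paper all the equations are treated at once. One inequality shows that the regularized solutions are asymptotically no farther from $x_*$ than $x^0$ is, and that all $N$ residuals tend to zero in norm. These two facts force strong convergence. We then apply the same ingredients to the convergence rate and the iterative method of [8].

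The ingredients have precedents. Liu and Nashed [5] exploited inverse-strong monotonicity in the regularization of a single operator. The closest estimate we know for systems is the residual bound of Anh, Buong and Hieu [2, Lemma 2.3(v)], for accretive operators with equal weights and exact data. It too comes from pairing the regularized equation with the error. In [2], however, convergence is quoted from the theory of one equation, applied to the fixed operator $\sum_jA_j$. That reduction is not available for weights that vanish with the parameter, and here the residual bound itself yields convergence. The concluding use of weak compactness and the E-S property is classical (see [1]).

The following two definitions fix our notation.

**Definition 1.1.** An operator $A:X\to X^*$ is *inverse-strongly monotone* with constant $m>0$ if
$$\langle A(x)-A(y),x-y\rangle\ge m\|A(x)-A(y)\|^2\qquad(x,y\in X). \tag{1.3}$$

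We take one constant $m$ for all the $A_j$ and put $F_j=A_j-f_j$. The zero set of $F_j$ is the intersection, over $y\in X$, of the closed convex sets $\{x:\langle F_j(y),y-x\rangle\ge m\|F_j(y)\|^2\}$. Indeed, one inclusion is (1.3), and the other follows by taking $y=x$. Thus $S$ is closed and convex, so $x^0$ exists and is unique.

**Definition 1.2.** For $s\ge2$, the *generalized duality mapping* $U^s:X\to X^*$ is determined by
$$\langle U^s(x),x\rangle=\|x\|^s,\qquad \|U^s(x)\|=\|x\|^{s-1}.$$

The convergence theorem in [8] also assumes that, for some $m_U>0$,
$$\langle U^s(x)-U^s(y),x-y\rangle\ge m_U\|x-y\|^s\qquad(x,y\in X). \tag{1.4}$$
We use this condition only for the rate.

## 2. Main result

Fix $\lambda_1,\dots,\lambda_N\in[0,1)$. This includes the case $0=\lambda_1<\dots<\lambda_N<1$ of [8]. For $\alpha>0$ and $\tau=(h,\delta)$, the regularized solution $x_\alpha^\tau$ is defined by the equation
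$$\sum_{j=1}^N\alpha^{\lambda_j}\big(A_j^h(x)-f_j^\delta\big)+\alpha U^s(x-x_*)=0. \tag{2.1}$$
The left side is strictly monotone and hemicontinuous in $x$. Its pairing with $x-x_*$ is at least $\alpha\|x-x_*\|^s-C\|x-x_*\|$, with $C$ independent of $x$. Hence (2.1) has exactly one solution, by the Browder–Minty theorem that a monotone hemicontinuous coercive operator from a reflexive space to its dual is surjective (see [1]).

We first record a convergence criterion that does not involve (2.1).

**Lemma 2.1.** *If $\limsup_n\|x_n-x_*\|\le d$ and $\|F_j(x_n)\|\to0$ for every $j$, then $x_n\to x^0$.*

*Proof.* The sequence is bounded, so each subsequence has a further subsequence converging weakly to some $u$. Along it,
$$m\|F_j(x_n)-F_j(u)\|^2\le\langle F_j(x_n)-F_j(u),x_n-u\rangle\to0 .$$
Hence $F_j(u)=0$ for every $j$, that is, $u\in S$. Therefore
$$d\le\|u-x_*\|\le\liminf\|x_n-x_*\|\le\limsup\|x_n-x_*\|\le d .$$
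So $u=x^0$, and the E-S property, applied to $x_n-x_*$, makes the convergence strong. As the first subsequence was arbitrary, $x_n\to x^0$. □

**Theorem 2.1** (cf. [8, Theorem 2.1]). *Let $X$ be as in Section 1. Let the $A_j$ be inverse-strongly monotone with $S\ne\emptyset$, let the $A_j^h$ be monotone and hemicontinuous, and let (1.2) hold. If*
$$\alpha\to0\quad\text{and}\quad\frac{h+\delta}{\alpha}\to0, \tag{2.2}$$
*then $x_\alpha^\tau\to x^0$ strongly in $X$.*

*Proof.* Take any sequence of parameters satisfying (2.2), with $\alpha\le1$. Write
$$x=x_\alpha^\tau,\qquad r=\|x-x_*\|,\qquad \eta(y)=\frac{N\big(hg(\|y\|)+\delta\big)}{\alpha}.$$
For both $y=x^0$ and $y=x$,
$$\begin{aligned}
\langle A_j^h(x)-f_j^\delta,x-x^0\rangle&\ge\langle A_j^h(y)-f_j^\delta,x-x^0\rangle\\
&\ge m\|F_j(y)\|^2-\big(hg(\|y\|)+\delta\big)\|x-x^0\| .
\end{aligned}$$
The first step is the monotonicity of $A_j^h$ if $y=x^0$, and an equality if $y=x$. The second uses (1.2) and $\langle F_j(y),x-x^0\rangle\ge m\|F_j(y)\|^2$, which reads $0\ge0$ if $y=x^0$ and is (1.3) if $y=x$.

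Pairing (2.1) with $(x-x^0)/\alpha$ and using $\alpha^{\lambda_j}\le1$, we get
$$m\sum_{j=1}^N\alpha^{\lambda_j-1}\|F_j(y)\|^2+\langle U^s(x-x_*),x-x^0\rangle\le\eta(y)\|x-x^0\|,\qquad y\in\{x^0,x\}. \tag{2.3}$$
Here $\|x-x^0\|\le r+d$, and $\langle U^s(x-x_*),x-x^0\rangle\ge r^s-r^{s-1}d$ by Definition 1.2.

*Take $y=x^0$.* Then
$$r^{s-1}(r-d)\le\eta(x^0)(r+d). \tag{2.4}$$
Since $\eta(x^0)\to0$, while $t^{s-1}(t-d)/(t+d)$ is positive and increasing for $t>d$, we obtain $\limsup r\le d$. In particular $x$ stays bounded, so $\eta(x)\to0$.

*Take $y=x$.* Then for every $j$, because $\lambda_j<1$,
$$m\|F_j(x)\|^2\le\alpha^{1-\lambda_j}\big(r^{s-1}d+\eta(x)(r+d)\big)\to0 .$$
Lemma 2.1 now gives $x\to x^0$. □

This completes the proof of the main theorem. The rest of the section gives two further uses of the argument. The first is a convergence rate under the additional assumptions of [8, Theorem 2.3].

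**Theorem 2.2.** *In addition to the hypotheses of Theorem 2.1, including (2.2), suppose that $\lambda_1=0$, that (1.4) holds, and that*

*(i) $A_1$ is Fréchet differentiable at $x^0$ and, for some $\tilde\tau>0$ and all $y$ near $x^0$,*
$$\|A_1(y)-A_1(x^0)-A_1'(x^0)(y-x^0)\|\le\tilde\tau\|A_1(y)-A_1(x^0)\|;$$

*(ii) $U^s(x^0-x_*)=A_1'(x^0)^*z$ for some $z\in X$.*

*Then*
$$\|x_\alpha^\tau-x^0\|=O\Big(\Big(\frac{h+\delta}{\alpha}\Big)^{1/(s-1)}+\alpha^{1/s}\Big).$$

*Proof.* Keep the notation above, and put $e=\|x-x^0\|$, $\rho=\|F_1(x)\|$ and $K=(1+\tilde\tau)\|z\|$. By Theorem 2.1, (i) eventually applies to $y=x$. With (1.4) and (ii), it gives
$$\langle U^s(x-x_*),x-x^0\rangle\ge m_Ue^s+\langle A_1'(x^0)(x-x^0),z\rangle\ge m_Ue^s-K\rho .$$
Insert this into (2.3) with $y=x$, keeping only the term $j=1$ of the sum:
$$m_Ue^s\le\eta(x)e+K\rho-\frac{m\rho^2}{\alpha}\le\eta(x)e+\frac{K^2\alpha}{4m}.$$
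Thus $m_Ue^{s-1}\le2\eta(x)$ or $m_Ue^s\le K^2\alpha/(2m)$. Since $\eta(x)=O((h+\delta)/\alpha)$, the estimate follows. □

**Remark 2.1.** Let $\varepsilon=h+\delta\to0^+$. If $\alpha$ is of exact order $\varepsilon^\kappa$ with $0<\kappa<1$, Theorem 2.2 gives the rate $O(\varepsilon^\mu)$, where
$$\mu=\min\Big\{\frac{1-\kappa}{s-1},\frac{\kappa}{s}\Big\}.$$
In [8, Remark 2.1] the second entry is the smaller number $\lambda_2\kappa/s$.

Our rate also holds, with $\kappa=p/(1+q)$, whenever $\alpha$ solves the generalized discrepancy equation of [8],
$$\alpha^{1+q}(c+r^{s-1})=\varepsilon^p,\qquad c>0,\quad 0<p<q .$$
Indeed, $c\alpha^{1+q}\le\varepsilon^p$, so $\alpha\to0$. The derivation of (2.4) required $\alpha\le1$ but not (2.2). Separating the cases $r\le2d$ and $r>2d$ in (2.4) gives $r^{s-1}\le(2d)^{s-1}+3\eta(x^0)$. Hence
$$(\varepsilon/\alpha)^p=\alpha^{1+q-p}(c+r^{s-1})=O(\alpha^{q-p})\to0 .$$
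So (2.2) holds, $r\to d$, and $\alpha$ is of exact order $\varepsilon^{p/(1+q)}$.

Now let $X=H$ be a real Hilbert space, and let the data be exact. The iterative method of [8] is
$$z_{n+1}=z_n-\beta_n\Big[\sum_{j=1}^N\alpha_n^{\lambda_j}F_j(z_n)+\alpha_n(z_n-x_*)\Big],\qquad z_0\in H. \tag{2.5}$$
Lemma 2.1 can be applied to the iterates directly, without comparing them with solutions of (2.1). We borrow from Maingé [6] and Saejung and Yotkaew [7] the idea of keeping the residual in the recursion and arguing along a subsequence. The last step is a standard one (see Xu [9]).

**Theorem 2.3.** *Let $A_j:H\to H$ be inverse-strongly monotone with constant $m$, and let $S\neq\emptyset$. Suppose that $\alpha_n,\beta_n>0$ satisfy*
$$\alpha_n\to0,\qquad\sum_n\alpha_n\beta_n=\infty,\qquad\beta_n\le\frac{m}{2N}\ \text{ for all large }n .$$
*Then the sequence (2.5) converges strongly to $x^0$.*

*Proof.* Put $t_n=\alpha_n\beta_n$, so that $t_n\to0$. We consider only $n$ so large that $\alpha_n\le1$, $t_n\le1/4$ and $2N\beta_n\le m$. Let $e_n=\|z_n-x^0\|$, $r_n=\|z_n-x_*\|$ and
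$$v_n=\sum_{j=1}^N\alpha_n^{\lambda_j}F_j(z_n),\qquad R_n=\sum_{j=1}^N\alpha_n^{\lambda_j}\|F_j(z_n)\|^2 .$$
Then $\langle v_n,z_n-x^0\rangle\ge mR_n$ by (1.3), and $\|v_n\|^2\le NR_n$ by the Cauchy–Schwarz inequality. Also $2\langle z_n-x_*,z_n-x^0\rangle=r_n^2+e_n^2-d^2$. Therefore
$$\begin{aligned}
e_{n+1}^2&\le e_n^2-2m\beta_nR_n-t_n(r_n^2+e_n^2-d^2)+2N\beta_n^2R_n+2t_n^2r_n^2\\
&\le(1-t_n)e_n^2+t_nb_n,
\end{aligned}$$
where $b_n=d^2-(1-2t_n)r_n^2-mR_n/\alpha_n$.

Fix $\gamma>0$, and suppose that $b_n\ge\gamma$ along a subsequence. Along it, $(1-2t_n)r_n^2\le d^2$ and $m\|F_j(z_n)\|^2\le\alpha_n^{1-\lambda_j}d^2$, so Lemma 2.1 gives $r_n\to d$. Then $\gamma\le d^2-(1-2t_n)r_n^2\to0$, which is impossible.

Thus, for all large $n$, we have $b_n<\gamma$ and
$$e_{n+1}^2-\gamma\le(1-t_n)(e_n^2-\gamma).$$
Since $\sum t_n=\infty$, iterating gives $\limsup e_n^2\le\gamma$. As $\gamma$ was arbitrary, $e_n\to0$. □

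**Remark 2.2.** Theorem 2.3 contains [8, Theorem 2.5]. That result requires in addition that $\alpha_n$ decrease, that $\beta_n/\alpha_n\to0$, and that $|\alpha_{n+1}-\alpha_n|/(\beta_n\alpha_n^2)\to0$. Here a constant step $\beta_n=m/(2N)$ is allowed.

## 3. Examples

The choice $y=x$ in (2.3) succeeds because of (1.3) and because $\lambda_j<1$. Two explicit computations show that neither hypothesis can be omitted from Theorem 2.1. In both, the data are exact, $N=s=2$, $x_*=0$, $\lambda_1=0$ and $\lambda_2=\lambda$.

First let $X=\mathbb R$, $F_1=0$ and $F_2(x)=x-1$. Then $x^0=1$, and the solution of (2.1) is
$$x_\alpha=\frac1{1+\alpha^{1-\lambda}} .$$
It tends to $x^0$ as $\alpha\to0$ exactly when $\lambda<1$.

Next let $X$ be the Euclidean plane, with $F_1(u,v)=(0,v)$ and $F_2(u,v)=(-v,u-1)$. The operator $F_2$ is monotone and Lipschitz continuous, but not inverse-strongly monotone. Here $S=\{(1,0)\}$, while the solution of (2.1) is
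$$u_\alpha=\frac{1}{1+(1+\alpha)\alpha^{1-2\lambda}},\qquad v_\alpha=\alpha^{1-\lambda}u_\alpha .$$
For $1/2<\lambda<1$ it tends to $(0,0)$, which does not solve the system.

## References

[1] Ya. I. Alber and I. P. Ryazantseva, *Nonlinear Ill-Posed Problems of Monotone Type*, Springer, 2006.

[2] P. K. Anh, Ng. Buong and D. V. Hieu, *Parallel methods for regularizing systems of equations involving accretive operators*, Appl. Anal., **93** (2014), 2136–2157; arXiv:1510.08016.

[3] Ng. Buong, *Regularization for unconstrained vector optimization of convex functionals in Banach spaces*, Comput. Math. Math. Phys., **46**, No. 3 (2006), 354–360.

[4] Ng. Buong, T. T. Huong and Ng. T. T. Thuy, *A quasi-residual principle in regularization for a common solution of a system of nonlinear monotone ill-posed equations*, Russian Math. (Iz. VUZ), **60**, No. 3 (2016), 47–55.

[5] F. Liu and M. Z. Nashed, *Regularization of nonlinear ill-posed variational inequalities and convergence rates*, Set-Valued Anal., **6** (1998), 313–344.

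[6] P.-E. Maingé, *Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization*, Set-Valued Anal., **16** (2008), 899–912.

[7] S. Saejung and P. Yotkaew, *Approximation of zeros of inverse strongly monotone operators in Banach spaces*, Nonlinear Anal., **75** (2012), 742–750.

[8] Ng. T. T. Thuy, *Regularization for a system of inverse-strongly monotone operator equations*, Nonlinear Funct. Anal. Appl., **17**, No. 1 (2012), 71–87.

[9] H.-K. Xu, *Iterative algorithms for nonlinear operators*, J. London Math. Soc., **66** (2002), 240–256.
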